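# Hiding Many Secrets by Generalizing Few Words: A Square-Root Law for Independent and Smoothed Markov Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing words by more general terms keeps a text truthful, but the remaining words may still reveal what was meant to be hidden. We ask how many words must be generalized so that a reader who knows the language and the sanitizer learns almost nothing about each of $k$ given secrets. A secret may depend on the whole text in any way.

For $m$ independent words, each with at most $q$ possible values, we prove that $O(\sqrt{mk\log(mq/\varepsilon)})$ generalized words suffice in expectation. Every possible output then leaves the probability of each secret within $\varepsilon$ of its prior value. For $\varepsilon\le 1/(mq)$, this bound, capped at $m$, is optimal in the worst case up to a constant factor. Given black-box predictors of the secrets, a randomized construction yields such a sanitizer with high probability. Its running time is polynomial in $m$, $k$, $1/\varepsilon$, the size of the ontology and the inverse of the least word probability. The upper bound extends, with one more logarithmic factor, to hidden Markov text with a fixed positive smoothing weight.

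**Keywords.** Privacy, Text Sanitization, Generalization, Localization

## 1 Introduction

A clinical note can disclose a condition without naming it. Stairs that have become difficult, a change of job and a weekly appointment may each be harmless, yet together they point to a diagnosis. The same note may carry evidence about drug use, income and place of residence. Words that are safe for one of these secrets may be revealing for another.

Anandan et al. [1] proposed to protect such texts by generalization: a word is replaced by one of its ancestors in a hypernym tree, as when *insulin* becomes *medication*. Their criterion, $t$-plausibility, requires at least $t$ base texts to fit the result. Their analysis treats words as independent and assumes that the sensitive ones have already been found.

Their motivation was broader. They observed that sensitive information can be subtle, and they wanted to remove it while retaining most of the text. A count of base texts does not settle whether this is possible, since all the texts counted may imply the same diagnosis. We study that question directly.

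### 1.1 Problem Overview

We are given a distribution on texts and $k$ events, called secrets. A sanitizer is *$\varepsilon$-neutral* if none of its outputs moves the probability of any one secret by more than $\varepsilon$. Probabilities are computed with full knowledge of the sanitizer, so they account for what the choice of generalized positions reveals.

For independent words and $\varepsilon\le 1/(mq)$, we show that the worst-case expected number of words that must be generalized is

$$\Theta\Big(\min\big\{m,\ \sqrt{mk\log(1/\varepsilon)}\big\}\Big).$$

For example, take $\varepsilon=1/(mq)$ and a vocabulary of polynomial size. Then any $o(m/\log m)$ secrets can be hidden at once while a $1-o(1)$ fraction of the words is published unchanged. No larger order of $k$ allows this in general. Nothing is assumed about the form of the secrets, and no list of sensitive words is needed.

Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bound. Section 4 constructs and analyzes the sanitizer. Section 5 treats re-identification, dependent words and uncertain priors, and Section 6 concludes.

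## 2 Related Work

Chakaravarthy et al. [5] suppress terms until a document matches many entities in a database. Sánchez and Batet [18] use information content to decide which terms disclose a concept. Recent systems choose truthful replacements by running inference attacks [17]. These works do not bound the loss needed to protect arbitrary secrets from a reader who knows the algorithm. Our privacy requirement compares priors with posteriors for designated secrets, in the spirit of Pufferfish [11].

The closest formal model is that of Ye, Cho and El Rouayheb [19]. They erase symbols so that the release is exactly independent of a set of sensitive positions. Their mechanism applies to any distribution and minimizes over all joint values of the sensitive symbols. Later work obtains optimal redaction for Markov sources under suitable conditions [20]. Joint independence is stronger than our requirement, and for general secrets it can force the whole text to be erased (Example 1).

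For a single secret of constant probability, a square-root bound follows from Marton's transportation inequality [16]. One couples the laws of the text given the secret and given its negation, and erases the disagreements. We claim no novelty for that case. Algorithmic forms of such couplings appear in [3, 9].

Extending that argument by Carathéodory's theorem means coupling $k+1$ conditional laws, each at distance about $\sqrt{mk}$ from the prior. This suggests a cost near $k^{3/2}\sqrt m$, which is vacuous once $k\ge m^{1/3}$. It also involves conditioning on events of probability about $2^{-k}$. To our knowledge, neither the optimal dependence on $k$ nor an efficient way to attain it was known.

Our method descends from localization, which splits a measure into nearly low-dimensional pieces while preserving prescribed integrals. The idea is due to Lovász and Simonovits [14] and Gromov [10], among others. Stochastic versions were developed by Eldan [7] and Klartag [12], and Chen and Eldan [6] study reweighting by affine functions. Eldan, Koehler and Zeitouni [8] decompose an Ising measure into rank-one pieces that preserve one integral.

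Low rank or low dimension does not by itself make most coordinates of a piece constant, which is what a sanitizer needs. Our main new step supplies this property at the optimal rate. It combines a particular continuous encoding of words (Lemma 1) with a leverage-score count of the kind used in interior-point methods (Lemma 3).

## 3 Neutral Text Sanitization

### 3.1 Basic Notations and Terminologies

Position $i\in\{1,\dots,m\}$ has a finite rooted hypernym tree $o_i$ with at most $q$ leaves, where $q\ge2$. A *base text* $x$ has a leaf in each position, and a *generalized text* $y$ has a node in each position. We write $x_i\triangleleft y_i$ if $y_i$ is $x_i$ or an ancestor of it, and $x\triangleleft y$ if this holds for all $i$.

The *loss* $|y|$ is the number of positions at which $y$ is not a leaf. The entropy used in [1] is at most $|y|\log q$. Logarithms are natural unless marked otherwise.

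The text is a random base text $X$. A *sanitizer* is a randomized map producing $Y$ with $X\triangleleft Y$. It sees only $X$ and its own independent randomness.

A *secret* is an event $Z_j$ jointly distributed with $X$. Its *predictor* is $f_j(x)=\Pr(Z_j\mid X=x)$, so that $\Pr(Z_j\mid Y)=\mathbb E[f_j(X)\mid Y]$. Every function into $[0,1]$ is the predictor of some secret. Throughout, $k\ge1$ and $0<\varepsilon<1/2$.

### 3.2 The Sanitization Problem

**Definition 1 ($\varepsilon$-Neutrality).** A sanitizer is $\varepsilon$-neutral for $Z_1,\dots,Z_k$ if

$$\big|\Pr(Z_j\mid Y=y)-\Pr(Z_j)\big|\le\varepsilon$$

for every $j$ and every output $y$ of positive probability.

The problem is to minimize $\mathbb E|Y|$ subject to $\varepsilon$-neutrality. Our main result is the following.

**Theorem 1.** *Suppose the $m$ words are independent. For any $k$ secrets there is an $\varepsilon$-neutral sanitizer with*

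$$\mathbb E|Y|\le 204\sqrt{mk\log(32m^3q/\varepsilon)}.$$

Two examples explain the formulation. Both use the *binary language*: the words are independent and uniform in $\{-1,1\}$, and each tree is a root with two leaves.

**Example 1.** Let $I$ be an independent uniform position. The pair $(I,X_I)$ has only $\lceil\log_2m\rceil+1$ bits. Publishing any word rules out one value of the pair, so a release independent of the pair has loss $m$. This is why Definition 1 protects secrets individually. Any combination of secrets that matters can be added to the list. □

**Example 2.** Let $f_1(x)$ be the fraction of words equal to $1$. Suppose the generalized positions are chosen independently of the text, as they are here when the choice depends only on subtree sizes. If $r$ words are published, they may all equal $1$, and the posterior is then $1/2+r/(2m)$. Neutrality therefore forces loss at least $(1-2\varepsilon)m$. A good sanitizer must let its choice of positions depend on the text. □

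### 3.3 Hardness of Neutral Sanitization

**Theorem 2.** *For all $m,k,\varepsilon$, the binary language has $k$ secrets for which every $\varepsilon$-neutral sanitizer satisfies*

$$\mathbb E|Y|\ge\tfrac1{12}\min\big\{m,\sqrt{mk\log(1/\varepsilon)}\big\}.$$

*Proof.* Let $s\ge1$ be the largest integer with $2^{-s}>\varepsilon$. Then $s\ge\frac12\log_2(1/\varepsilon)$. Take $N=\min\{m,ks\}$ disjoint blocks of length $b=\lfloor m/N\rfloor\ge m/(2N)$. Assign each block to a secret, with at most $s$ blocks per secret. Let $Z_j$ be the event that all blocks assigned to $j$ have nonnegative sum. Then $\Pr(Z_j)\ge2^{-s}>\varepsilon$.

Neutrality gives $\Pr(Z_j\mid Y)>0$, so for each $j$ some text satisfying $Z_j$ fits $Y$. If a block of $X$ has sum $S<0$, at least $|S|/2$ of its words must therefore be generalized. By symmetry, the expected loss in the block is at least $\mathbb E|S|/4$.

Since $\mathbb ES^2=b$ and $\mathbb ES^4\le3b^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{b/3}$. Hence

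$$\mathbb E|Y|\ge\frac{N\sqrt b}{4\sqrt3}\ge\frac{\sqrt{mN}}{10}.$$

The bound on $s$ completes the proof. □

When $\varepsilon\le1/(mq)$, the logarithm in Theorem 1 is $O(\log(1/\varepsilon))$. Returning the roots of all trees is always neutral and has loss at most $m$. The two theorems thus give the law stated in Section 1.1.

## 4 Sanitization by Localization

We encode the text as a random point $G$ in a box. The sanitizer asks itself a sequence of noisy yes-or-no questions about $G$, each chosen so that neither answer changes the probability of any secret. There are only $k$ such constraints, so the questions can continue until $G$ is known accurately in all but $k$ directions. We then show that the remaining uncertainty affects few words. Those words are generalized and the others are published.

### 4.1 Texts Generated from Coins

We work in a model that also allows dependent words.

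**Definition 2 (Coin model).** Let $B_1,\dots,B_n$ be independent coins with $\Pr(B_r=1)=p_r\in(0,1)$. Each word $X_i$ is computed by a decision tree $A_i$, which reads coins adaptively and never reads one twice. The *load* of a coin is the number of decision trees that read it. The model has parameters $Q\ge m$ and $\Delta\ge1$ if

$$\sum_{i,r}p_r\Pr(A_i\text{ reads }r)\le Q,\qquad \mathbb E[\text{maximum load}]\le\Delta.$$

Whether $A_i$ reads coin $r$ is determined by the other coins. The first sum is therefore the expected total number of ones read.

**Observation 1.** *Independent words have a coin model with $n\le mq$, $Q=m$ and $\Delta=1$.*

*Proof.* To sample from positive probabilities $\mu(1),\dots,\mu(u)$, use a *list* of $u-1$ coins, where coin $a$ has bias $\mu(a)/\sum_{b\ge a}\mu(b)$. Read them in order and return the index of the first one seen, or $u$ if there is none. At most one coin read equals one. Give each word its own list. □

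**Theorem 3.** *For any coin model with $n\ge1$ and any $k$ secrets, there is an $\varepsilon$-neutral sanitizer with*

$$\mathbb E|Y|\le204\sqrt{Q\Delta kL},\qquad L=\log(32m^2n/\varepsilon).$$

Theorem 1 follows by Observation 1. (If no coins are needed, the text is constant and can be published.)

For the rest of this section, put $p_*=\min_rp_r$ and

$$\eta=\frac{\varepsilon}{8m^2},\quad \delta=\frac\eta n,\quad \tau=10\sqrt{\frac{kL\Delta}{Q}},\quad R=\frac{\sqrt n}{p_*},\quad \Lambda=\frac{9R^2n}{\tau}.$$

Note that $L=\log(4/\delta)$. If $\tau>1$, then $10\sqrt{Q\Delta kL}>Q\ge m$, and returning all roots proves Theorem 3. We assume $\tau\le1$ from now on.

### 4.2 A Continuous Encoding

Each coin will be the sign of a real variable. Define

$$V(g)=\max\{g,0\}-\frac\tau2\log\Big(1+\frac{|g|}\tau\Big).$$

Both one-sided derivatives at $0$ equal $1/2$. Direct differentiation shows that $V$ is twice continuously differentiable, with $0<V'<1$ and

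$$V''(g)=\frac{\tau}{2(\tau+|g|)^2}.\tag{1}$$

The purpose of this choice is that the curvature on $[-b,b]$ is at least of order $\tau/b^2$, at every scale $b\ge\tau$. At the same time, the total curvature is bounded, so little probability accumulates near zero.

**Lemma 1.** *For each $r$ there is $a_r\in(0,1/p_r]$ such that a variable $G_r$ with density proportional to $e^{-V}$ on $[-a_r,1]$ satisfies*

$$\Pr(G_r>0)=p_r,\qquad \Pr(|G_r|\le\tau)\le5\tau p_r.$$

*Proof.* For $g\ge0$ we have $e^{-g}\le e^{-V(g)}\le1$. For $g\le0$ we have $1\le e^{-V(g)}\le e^{|g|/2}$. Thus $c=\int_0^1e^{-V}$ lies in $[1-1/e,1]$.

Choose $a_r$ with $\int_{-a_r}^0e^{-V}=c(1-p_r)/p_r$. Then $a_r\le1/p_r$, and the total mass is $c/p_r$. The mass within distance $\tau$ of zero is at most $(1+\sqrt e)\tau$. Finally, $(1+\sqrt e)/c<5$. □

Take the $G_r$ independent and set $B_r=1$ exactly when $G_r>0$. The vector $G$ lies in the box $K=\prod_r[-a_r,1]$, on which $\|g\|_2\le R$. We regard the words and the predictors as functions of $G$.

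### 4.3 Proposed Algorithm

**Algorithm 1** Neutral_Sanitize($x$)

**Require:** a base text $x$, a coin model, predictors $f_1,\dots,f_k$ and a tolerance $\varepsilon$

1. Draw $G$ from its conditional law given $X=x$.
2. Let $\nu$ be the unconditional law of $G$, and let $J$ be the $n\times n$ zero matrix.
3. Compute the covariance vectors $c_j=\operatorname{Cov}_\nu(G,f_j)\in\mathbb R^n$ for $j\le k$.
4. By a fixed rule, choose a unit vector $v$ that is orthogonal to all $c_j$ and has $v^{\mathsf T}Jv<\Lambda$. If there is none, go to step 7.
5. Draw a sign $\sigma\in\{-1,1\}$ with probability $\frac12+\frac{\sigma\langle v,G\rangle}{4R}$.
6. Multiply the density of $\nu$ by $2R+\sigma\langle v,g\rangle$ and normalize. Add $vv^{\mathsf T}$ to $J$. Return to step 3.
7. For each $i$, let $y_i$ be the lowest node of $o_i$ with $\nu(X_i\triangleleft y_i)\ge1-2\eta$.
8. Independently, with probability $1/(2m)$, *abort*. Also abort if $x\triangleleft y$ fails. On aborting, return the roots of all trees. Otherwise return $y$.

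The nodes eligible in step 7 form a chain, since $1-2\eta>1/2$. We call the sequence of signs the *transcript*. It determines $\nu$, $J$ and $y$.

### 4.4 Analysis of the Algorithm

The proof of Theorem 3 rests on two further lemmas. The first describes the measure that the loop produces.

**Lemma 2.** *Algorithm 1 has the following properties.*

(a) *It draws at most $T=\lceil n(2\Lambda+1)\rceil$ signs.*

(b) *At each stage, $\nu$ is the conditional law of $G$ given the signs drawn so far.*

(c) *At each stage, $\mathbb E_\nu f_j=\Pr(Z_j)$ for every $j$.*

(d) *The final $\nu$ has density proportional to $\exp(-\sum_rV(g_r)-W(g))$ on $K$. Here $W$ is smooth and $\nabla^2W\succeq(n/\tau)\Pi$, where $\Pi$ is an orthogonal projection of rank at least $n-k$.*

*Proof.* (a) An update increases $\operatorname{tr}J$ by $1$ and $\operatorname{tr}J^2$ by $2v^{\mathsf T}Jv+1\le2\Lambda+1$. After $s$ updates,

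$$s^2=(\operatorname{tr}J)^2\le n\operatorname{tr}J^2\le ns(2\Lambda+1).$$

(b) The vector $v$ depends only on earlier signs, so step 6 is Bayes' rule.

(c) An update changes $\mathbb E_\nu f_j$ by exactly

$$\frac{\sigma\langle v,c_j\rangle}{2R+\sigma\,\mathbb E_\nu\langle v,G\rangle}.\tag{2}$$

This is zero by the choice of $v$.

(d) We have $W(g)=-\sum_s\log(2R+\sigma_s\langle v_s,g\rangle)$. Each argument of the logarithm lies in $[R,3R]$, so $\nabla^2W\succeq J/(9R^2)$.

At termination, $v^{\mathsf T}Jv\ge\Lambda$ for all unit vectors in a subspace of dimension at least $n-k$. By the Courant–Fischer theorem, at least $n-k$ eigenvalues of $J$ are at least $\Lambda$. Let $\Pi$ project onto the corresponding eigenvectors. Then $J\succeq\Lambda\Pi$, and $\Lambda/(9R^2)=n/\tau$. □

We use two classical facts about log-concave probability measures.

* **Borell's inequality** [4]. If $C$ is convex and symmetric about the origin, and $\nu(C)=1-\delta>1/2$, then $\nu(\mathbb R^n\setminus3C)\le\delta^2/(1-\delta)$.
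* **The Brascamp–Lieb inequality** [13]. Suppose $\nu'$ has density $e^{-\Phi}$ on a convex body, with $\nabla^2\Phi\succeq H$ for a fixed positive definite matrix $H$. Then $\operatorname{Var}_{\nu'}(G_r)\le(H^{-1})_{rr}$.

The second fact also applies to every exponential tilt of $\nu'$. It therefore bounds the second derivative of the logarithmic moment generating function of $G_r$. Chernoff's bound gives

$$\nu'\big(|G_r-\mathbb E_{\nu'}G_r|\ge u\big)\le2\exp\Big(-\frac{u^2}{2(H^{-1})_{rr}}\Big).\tag{3}$$

**Lemma 3.** *Let $\nu$ have the form in Lemma 2(d). The coins can be divided into three classes:*

* *settled coins, for which one value of $B_r$ has $\nu$-probability at least $1-\delta$;*
* *marginal coins, for which $\nu(|G_r|\le\tau)\ge1-\delta$;*
* *heavy coins, of which there are at most $h=512kL/\tau$.*

*Proof.* We first find the scale of each coordinate. Choose $b_r>0$ with $\nu(|G_r|>b_r)=\delta$, and let

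$$K'=\{g\in K:\ |g_r|\le3b_r\text{ for all }r\}.$$

The measure $\nu$ is log-concave and $n\delta=\eta\le1/4$. Borell's inequality and a union bound give $\nu(K\setminus K')\le2n\delta^2\le\delta/2$. Let $\nu'$ be $\nu$ conditioned on $K'$. Then

$$\nu'(|G_r|>b_r)\ge\delta/2.\tag{4}$$

Next we measure the curvature at these scales. By (1), on $K'$ we have

$$V''(g_r)\ge\kappa_r:=\frac{\tau}{2(\tau+3b_r)^2}.$$

Let $M$ be the diagonal matrix with entries $\kappa_r$. Inequality (3) holds for $\nu'$ with $H=M+(n/\tau)\Pi$. Define the *leverage* $\lambda_r=\kappa_r(H^{-1})_{rr}$. Then

$$\sum_r\lambda_r=\operatorname{tr}\Big(I+\frac n\tau M^{-1/2}\Pi M^{-1/2}\Big)^{-1}.$$

The matrices $M^{-1/2}\Pi M^{-1/2}$ and $\Pi M^{-1}\Pi$ have the same nonzero eigenvalues. There are at least $n-k$ of them. Each is at least $2\tau$, because $\kappa_r\le1/(2\tau)$. Consequently

$$\sum_r\lambda_r\le k+\frac n{1+2n}\le2k.\tag{5}$$

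Call $r$ marginal if $b_r\le\tau$. Such a coin has the required property by the definition of $b_r$. Among the other coins, call $r$ heavy if $\lambda_r\ge\tau/(256L)$. By (5), at most $h$ coins are heavy.

It remains to show that any other coin $r$ is settled. Since $b_r>\tau$, we have $\kappa_r\ge\tau/(32b_r^2)$, and so

$$(H^{-1})_{rr}=\frac{\lambda_r}{\kappa_r}<\frac{b_r^2}{8L}.$$

Write $\bar g_r=\mathbb E_{\nu'}G_r$. By (3),

$$\nu'\big(|G_r-\bar g_r|\ge b_r/2\big)<2e^{-L}=\delta/2.\tag{6}$$

By (4) and (6), some point has both $|g_r|>b_r$ and $|g_r-\bar g_r|<b_r/2$. Hence $|\bar g_r|>b_r/2$. By (6) again, $G_r$ has the sign of $\bar g_r$ except with $\nu'$-probability at most $\delta/2$. Passing from $\nu'$ to $\nu$ adds at most $\delta/2$. □

*Proof of Theorem 3.* Besides Lemma 2(b) and (d), we use only the following two properties, which hold for every complete transcript. Their slack will be needed in Section 4.5.

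* **(P1)** $|\mathbb E_\nu f_j-\Pr(Z_j)|\le\varepsilon/4$ for all $j$.
* **(P2)** For all $i$, $\nu(X_i\triangleleft y_i)\ge1-3\eta$. Moreover, $y_i$ is a leaf whenever some leaf of $o_i$ has $\nu$-probability at least $1-\eta$.

Given any transcript, $X\triangleleft y$ fails with probability at most $\varphi=3m\eta=3\varepsilon/(8m)$.

*Neutrality.* Suppose the reader is told whether the algorithm aborted and, if it did not, is also given the transcript. The output is a function of this information. By averaging, it suffices to prove neutrality for this better-informed reader.

If there is no abort, the reader's posterior is $\nu$ conditioned on $X\triangleleft y$. This conditioning changes the mean of a $[0,1]$-valued function by at most $\varphi$. Together with (P1), the total change is at most $\varepsilon/4+\varphi<\varepsilon$.

The abort event consists of an event of probability $1/(2m)$ that is independent of $X$, and a disjoint event of probability at most $\varphi$. Conditioning on an abort therefore changes each mean by at most $2m\varphi<\varepsilon$.

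*Loss.* Aborts contribute at most $m(1/(2m)+\varphi)\le1$ to the expected loss.

Fix a transcript and classify the coins by Lemma 3. Let $\mathcal E$ be the event that every settled coin takes its likely value and every marginal coin has $|G_r|\le\tau$. Then $\nu(\mathcal E)\ge1-\eta\ge1/2$.

Run each $A_i$ on the likely values of the settled coins. Call position $i$ *blocked* if this run asks for a coin that is not settled. If $i$ is not blocked, then $X_i$ is constant on $\mathcal E$, and $y_i$ is a leaf by (P2). Thus $|y|$ is at most the number of blocked positions.

Let $N(G)$ count the pairs $(i,r)$ such that $A_i$ reads $r$ and $|G_r|\le\tau$. Let $\ell(G)$ be the maximum load. On $\mathcal E$, the actual run of a blocked $A_i$ reads the coin that blocked it. So marginal coins block at most $N(G)$ positions, and heavy coins block at most $h\,\ell(G)$. It follows that

$$|y|\le2\,\mathbb E_\nu[N+h\ell].$$

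Now average over transcripts. By Lemma 2(b), the right side becomes an expectation under the original product law of $G$. Under that law, the event that $A_i$ reads $r$ is independent of $G_r$. Lemma 1 then gives $\mathbb EN\le5\tau Q$, and $\mathbb E\ell\le\Delta$ by definition. Therefore

$$\mathbb E|Y|\le1+10\tau Q+\frac{1024\,kL\Delta}{\tau}=1+202.4\sqrt{Q\Delta kL}\le204\sqrt{Q\Delta kL}.\qquad\square$$

### 4.5 Complexity Analysis

Although the predictors are arbitrary, every measure that the algorithm handles is log-concave. This makes the required averages easy to estimate.

We count operations on real numbers. We treat symmetric eigendecomposition, and integration and sampling of the explicit one-dimensional densities of Lemma 1, as primitives.

**Theorem 4.** *Suppose oracles evaluate the predictors and the decision trees, and sample the coins given the text. For each $\beta\in(0,1)$ there is a sanitizer, specified by a random seed drawn independently of the text, with two properties.*

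1. *With probability at least $1-\beta$ over the seed, it satisfies both conclusions of Theorem 3, even if the seed is public.*
2. *Its number of operations and oracle calls is polynomial in $n$, $Q$, $k$, $1/\varepsilon$, $1/p_*$, $\log(1/\beta)$ and the total size of the hypernym trees.*

*Proof.* Run Algorithm 1 with estimates. In step 3, use vectors $\hat c_j$ with $\|\hat c_j-c_j\|_2\le\varepsilon R/(4T)$. In step 7, use node probabilities accurate to within $\eta$. Step 4 is an eigenvalue computation on the orthogonal complement of the $\hat c_j$. The measure $\nu$ is stored as its list of affine factors.

We use the following sampling result [2, 15]. Suppose a log-concave density on the unit cube can be evaluated up to a constant factor and has a $\Gamma$-Lipschitz logarithm. Then it can be sampled within total variation distance $\gamma$ in time polynomial in $n$, $\Gamma$ and $1/\gamma$.

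Our log-densities are $(\sqrt n+T/R)$-Lipschitz, and the sides of $K$ have length at most $2R$. Since $1/\tau\le\sqrt Q$, both $R$ and $T$ are polynomially bounded. The sampling result thus applies after rescaling $K$.

All the required estimates are obtained from means of functions bounded by $R$. An inverse-polynomial $\gamma$ makes the sampling bias small enough. By Hoeffding's inequality, polynomially many samples make all estimates at a given stage accurate, except with probability $\beta2^{-T-1}$.

Use a separate segment of the seed for each stage. Given the earlier segments, at most $2^s$ sign sequences can lead to stage $s$. By a union bound, with probability at least $1-\beta$ the estimates are accurate for *all* transcripts at once. Fix such a seed. Steps 1, 5 and 8 still use private randomness.

Each $v$ is again a function of earlier signs, so the proofs of Lemma 2(a), (b) and (d) are unchanged. The denominator of (2) is at least $R$. Each update therefore changes $\mathbb E_\nu f_j$ by at most $\varepsilon/(4T)$, which gives (P1). Comparing estimates of accuracy $\eta$ with the threshold $1-2\eta$ gives (P2). The proof of Theorem 3 now applies. □

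For independent words with known probabilities, only the predictor oracles are needed. Given a word, the coins read from its list are determined, and the others keep their prior laws. Also, $p_*$ is at least the smallest positive word probability.

## 5 $t$-Plausibility Revisited

### 5.1 Plausible Subjects

The purpose of leaving $t$ texts plausible is to prevent re-identification. Theorem 1 lets us require $t$ plausible *people* directly.

**Corollary 1.** *Let the words be independent, and let $t\ge2$ be an integer. Suppose the subject of the text comes from a finite population in which nobody has prior probability above $1/(2t)$. There is a sanitizer with expected loss $O(\sqrt{mt\log(mqt)})$ such that, for every output, nobody has posterior probability above $1/t$.*

*Proof.* Start with one group per person. While two groups each have probability at most $1/(4t)$, merge them. This ends with at most $4t$ groups, each of probability at most $1/(2t)$. Apply Theorem 1 to the events of membership in these groups, with $\varepsilon=1/(2t)$. □

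The loss bound depends neither on the size of the population nor on how the text identifies its subject.

### 5.2 Dependent Words

Anandan et al. leave relationships between terms to future work. Some restriction on them is necessary. Take $m/\Delta$ independent binary words and repeat each one $\Delta$ times. This is a coin model with $Q=m$. Two possible texts that differ in one underlying word differ in all of its copies, so the proof of Theorem 2 gives loss at least

$$\tfrac1{12}\min\big\{m,\sqrt{m\Delta k\log(1/\varepsilon)}\big\}.$$

The factor $\sqrt\Delta$ in Theorem 3 is therefore needed. When $\Delta=m$, no sublinear bound is possible.

Call a hidden Markov model *$\alpha$-smoothed*, for $0<\alpha<1$, if at each position $i\ge2$ there is a distribution $\rho_i$ such that every row of the transition matrix is at least $\alpha\rho_i$ entrywise. The emission probabilities are arbitrary. An example is a bigram model interpolated with a unigram model of weight $\alpha$.

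**Corollary 2.** *For an $\alpha$-smoothed hidden Markov model with $s$ states, and any $k$ secrets, there is an $\varepsilon$-neutral sanitizer with expected loss*

$$O\Big(\alpha^{-1}\sqrt{mk\,\log(2m)\log(msq/\varepsilon)}\Big).$$

*Proof.* Give each position $i\ge2$ a restart coin of bias $\alpha$. On a restart, the state is drawn from $\rho_i$. Otherwise it is drawn from the normalized remainder of the transition row. Position 1 always restarts, using the initial distribution. Represent each restart law, remainder row and emission law at each position by its own list, as in Observation 1. Then $n\le m(1+s+s^2+sq)$.

The tree $A_i$ reads restart coins backward from $i$ until it finds the last restart, at position $a$. It then generates the states from $a$ to $i$ and emits word $i$. It reads at most $(i-a+1)+2$ ones, and $\mathbb E(i-a+1)\le1/\alpha$. We may therefore take $Q=3m/\alpha$.

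If a coin at position $j$ has load greater than $u$, none of the positions $j+1,\dots,j+u$ restarts. The expected maximum load is thus at most

$$\sum_{u\ge0}\min\{1,me^{-\alpha u}\}\le\frac{2+\log m}{\alpha}.$$

Apply Theorem 3 with this value of $\Delta$. □

### 5.3 Uncertain Priors

The tolerance enters the loss only through a logarithm. This allows one sanitizer to serve against several readers with different beliefs, including beliefs with long-range correlations.

**Corollary 3.** *Let $\mu$ be a law with independent words. Let $P_1,\dots,P_s$ be joint laws of the text and $k$ secrets, with $P_a(X=x)\le e^D\mu(x)$ for all $a$ and $x$. There is one sanitizer that, under every $P_a$, is $\varepsilon$-neutral and has expected loss*

$$O\Big(\sqrt{msk\,\big(D+\log(mq/\varepsilon)\big)}\Big).$$

*Proof.* Let $w_a(x)=P_a(X=x)/\mu(x)$ on the support of $\mu$, and let $f_{aj}$ be the predictor of $Z_j$ under $P_a$. Apply Theorem 1 under $\mu$ to the $s(k+1)$ functions $e^{-D}w_a$ and $e^{-D}w_af_{aj}$, with tolerance $\varepsilon e^{-D}/4$. For every output $y$,

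$$\big|\mathbb E_\mu[w_a\mid y]-1\big|\le\varepsilon/4,\qquad\big|\mathbb E_\mu[w_af_{aj}\mid y]-P_a(Z_j)\big|\le\varepsilon/4.$$

By Bayes' rule, $P_a(Z_j\mid y)$ is the second conditional expectation divided by the first. It therefore differs from $P_a(Z_j)$ by at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$.

The probability of $y$ under $P_a$ is its probability under $\mu$ multiplied by $\mathbb E_\mu[w_a\mid y]$. So the expected loss grows by a factor of at most $1+\varepsilon/4$. □

## 6 Conclusion

For independent words, truthful generalization can hide a nearly linear number of arbitrary secrets, each individually, while changing a vanishing fraction of the text. For $\varepsilon\le1/(mq)$, the worst-case expected loss is now determined up to a constant factor.

The results have limits. The constants and the polynomial running time are large, so the algorithm is not a practical method for short notes. Protection covers the listed secrets under the listed priors, for a single release. Natural language need not satisfy the dependence conditions of Section 5. Finally, for constant $\varepsilon$ the upper and lower bounds differ by a factor of order $\sqrt{\log(mq)}$, and we leave open whether this factor can be removed.
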